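# Minimax Rates for Comparing Neural Representations from Sampled Neurons and Stimuli

Claude

*Autonomous unpublished manuscript*

## Abstract

Xiong, Harvey, Zavatone-Veth and Williams (2026) bounded the variance of an unbiased estimator of the squared Centered Kernel Distance (CKD) when $M$ stimuli and $N$ neurons are sampled. Their bound is free of dimension, but the distance itself shrinks as activity spreads over more directions. With $d$ comparable directions, their bound gives small relative error only when $M,N\gg d$. We prove a stronger bound for the same estimator. Under the same moment assumption, we remove the signal-independent $1/M^2$ and $1/(MN)$ terms. For bounded responses, we also gain a factor of the top kernel eigenvalue in the leading term, so that $M,N\gg\sqrt d$ suffices. We then prove matching lower bounds over all estimators. This determines the minimax risk up to absolute constants, jointly in the sample sizes, the distance and the top eigenvalue, for both bounded and Gaussian tuning curves. As an application, we obtain the minimax rate for centered kernel alignment (CKA).

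## 1 Introduction

A neural recording is a small submatrix of a much larger table of responses. Any comparison of two recordings therefore has error from the choice of stimuli and from the choice of neurons. Chun et al. (2025a) showed how to correct the resulting bias in the inner products that make up CKA (Kornblith et al., 2019). Xiong et al. (2026) combined these corrections into an unbiased estimator $T$ of $\mathrm{CKD}^2$. Their main theorem, with the constants from its proof, is

$$\operatorname{Var}T\le 16\,q\,\mathrm{CKD}^2\,\epsilon+2^{16}q^2\epsilon^2,\qquad \epsilon=\frac1M+\frac1{N_X}+\frac1{N_Y}.\tag{1}$$

Here $N_X,N_Y$ are the neuron counts and $q$ bounds the fourth moments of the responses.

The size of $\mathrm{CKD}^2$ matters when reading (1). Suppose responses of unit size have their variance spread evenly over $d$ directions. Then $q$ is of order one, while $\mathrm{CKD}^2\le 2/d$ however different the systems are. So (1) does not separate signal from error until all three sample sizes exceed $d$. We ask how many samples are really needed, and whether another estimator could use fewer.

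- We strengthen (1) under its own hypothesis, and prove spectral bounds for each kind of tuning curve considered by Xiong et al.: bounded, Lipschitz and Gaussian (Theorem 3.1). In the example above, the relative variance bound improves from $d\epsilon+d^2\epsilon^2$ to $\epsilon+d\epsilon^2+d^2\epsilon^4$.

- We prove matching minimax lower bounds for every sample size, signal level and top eigenvalue (Theorem 3.2). In particular, for bounded responses, order $\sqrt d$ samples along each axis are necessary.

- We extend the upper bounds to independent trial-to-trial noise, assuming only that its variance is bounded (Proposition 3.3).

- We show that the minimax squared error for CKA at effective dimension $d$ is of order $\min\{1,\sqrt d\,\epsilon\}$ (Theorem 4.1). Xiong et al. left such an analysis of CKA for future work.

## 2 Problem Setup and Background

### 2.1 Sampling model

We use the model of Xiong et al. Tuning curves $f_1,\dots,f_{N_X}\sim\mathcal F$ and $g_1,\dots,g_{N_Y}\sim\mathcal G$ and inputs $u_1,\dots,u_M\sim P$ are drawn independently. The data are the matrices $X_{in}=f_n(u_i)$ and $Y_{in}=g_n(u_i)$. We call $(P,\mathcal F,\mathcal G)$ an *instance*. Throughout, $M\ge4$, $N_X,N_Y\ge2$, and

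$$N=\min(N_X,N_Y),\qquad \nu=\frac1{N_X}+\frac1{N_Y}\le\frac2N\le 1 .$$

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants.

Neither the targets nor the estimators below change when a constant is added to a tuning curve. We therefore take every curve to be centered: $\mathbb E_uf(u)=\mathbb E_ug(u)=0$.

### 2.2 Kernels, distances and spectra

Let $k(u,v)=\mathbb E_f[f(u)f(v)]$ and $h(u,v)=\mathbb E_g[g(u)g(v)]$. We identify a kernel with its integral operator on $L^2(P)$. Unmarked norms and inner products are those of $L^2(P)$ for curves and Hilbert–Schmidt for kernels. Put

$$\Delta=k-h,\qquad \theta=\mathrm{CKD}^2=\|\Delta\|^2,\qquad \mathrm{CKA}=\frac{\langle k,h\rangle}{\|k\|\,\|h\|}.$$

Our bounds use four quantities:

$$q=\sup_u\max\{\mathbb E f(u)^4,\mathbb E g(u)^4\},\qquad \kappa=\sup_u\max\{k(u,u),h(u,u)\},$$

$$\lambda=\max\{\|k\|_{\rm op},\|h\|_{\rm op}\},\qquad s=\max\{\|k\|^2,\|h\|^2\}.$$

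Both kernels are positive semidefinite with trace at most $\kappa$. Hence

$$\lambda\le\kappa\le\sqrt q,\qquad \theta\le2s\le2\kappa\lambda.\tag{2}$$

### 2.3 U-statistic estimators and earlier error bounds

For a symmetric kernel $A$, write $A_{ij}=A(u_i,u_j)$. Let $(M)_r=M(M-1)\cdots(M-r+1)$. The estimator of the Hilbert–Schmidt Independence Criterion (HSIC) due to Song et al. (2012) is the symmetric bilinear form

$$S(A,A')=\frac1{(M)_4}\sum_{i,j,l,p\ \rm distinct}\big(A_{ij}A'_{ij}-2A_{ij}A'_{il}+A_{ij}A'_{lp}\big).\tag{3}$$

Expanding shows that $4S(f\otimes f,g\otimes g)$ is the average, over the same tuples, of

$$[f(u_i)-f(u_l)]\,[f(u_j)-f(u_p)]\,[g(u_i)-g(u_l)]\,[g(u_j)-g(u_p)].$$

This gives the shift invariance used above.

Let $\widehat S_{XX}$ be the average of $S(f_n\otimes f_n,f_{n'}\otimes f_{n'})$ over $n\ne n'$, and define $\widehat S_{YY}$ likewise (Chun et al., 2025a). Let $\widehat S_{XY}$ be the average of $S(f_n\otimes f_n,g_{n'}\otimes g_{n'})$ over all pairs. The estimator in (1) is

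$$T=\widehat S_{XX}+\widehat S_{YY}-2\widehat S_{XY}.$$

Apart from (1), the closest bound with two sampled axes is the $O(1/M+1/N)$ variance bound for spectral moments of Chun et al. (2025b). Our upper bounds use the projection method of Hoeffding (1948), which Le Minh (2024) developed for general row-column exchangeable arrays.

More is known when only one axis is sampled. Spectral variance formulas appear in covariance testing (Li and Chen, 2012) and for the maximum mean discrepancy (Wei et al., 2026). Related gains are familiar for $\ell_2$ distances between discrete distributions (Chan et al., 2014) and for covariance moments (Kong and Valiant, 2017). Minimax lower bounds for fixed kernels are given by Kalinke and Szabó (2024) and Cribeiro-Ramallo et al. (2026). These results do not give the joint dependence on stimuli and neurons.

## 3 Optimal estimation of CKD

### 3.1 The variance shrinks with the top eigenvalue

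**Theorem 3.1 (Variance Bound, Appendix C).**

*(a) If $q<\infty$, then*

$$\operatorname{Var}T\le q\,\theta\Big(\frac{16}M+8\nu+\frac{848}{M^2}\Big)+35\,q^2\nu^2 .$$

*(b) If $|f|,|g|\le B$ almost surely, then*

$$\operatorname{Var}T\le B^2\lambda\,\theta\Big(\frac{16}M+8\nu\Big)+\frac{848B^4\theta}{M^2}+8B^4s\,\nu^2+\frac{424B^8\nu^2}{M^2}.$$

*(c) If $\mathcal F$ and $\mathcal G$ are mean-zero Gaussian processes with $\kappa<\infty$, then*

$$\operatorname{Var}T\lesssim\frac{\kappa\lambda\theta}{M}+\lambda^2\theta\,\nu+\frac{\kappa^2\theta}{M^2}+\Big(s+\frac{\kappa^2}{M}\Big)^2\nu^2 .$$

Since $\theta\le2q$, part (a) implies (1), including its constants. Part (b) also covers $L$-Lipschitz curves on a bounded input set, with $B$ equal to $L$ times the diameter.

The proof first separates the neuron fluctuations exactly. It then applies one inequality for stimulus sampling to each piece. This retains factors of $\Delta$, $k$ and $h$ that are lost when all higher-order terms are bounded by a common constant.

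**Similar systems need few stimuli.** When $\theta=0$, part (a) gives $\operatorname{Var}T\le35q^2\nu^2$. This tends to zero with the neuron counts even for $M=4$, whereas (1) stays of order $q^2/M^2$.

**The square root of the dimension suffices.** Take $B=1$ and $\lambda\asymp s\asymp\theta\asymp1/d$. Part (b) gives

$$\frac{\operatorname{Var}T}{\theta^2}\lesssim\epsilon+d\epsilon^2+d^2\epsilon^4 .$$

The relative error thus vanishes once $M,N\gg\sqrt d$. At $M=N=d$, the bound is smaller than (1) by a factor of order $d$. No assumption is made on the eigenfunctions.

### 3.2 No estimator has a better worst-case rate

Fix $0<\delta\le\Lambda\le1$ and consider instances with $\theta\le\delta$ and $\lambda\le\Lambda$. Let $\mathcal C_{\rm bd}$ consist of those with $|f|,|g|\le1$. Let $\mathcal C_{\rm G}$ consist of those with mean-zero Gaussian curves and $\kappa\le1$. By (2), $\theta\le2\Lambda$ holds automatically, so requiring $\delta\le\Lambda$ loses at most a factor of two in the range of distances. Other response scales follow by rescaling.

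Define the minimax risk

$$R(\mathcal C)=\inf_{\widehat\theta}\ \sup_{\mathcal C}\ \mathbb E\big(\widehat\theta(X,Y)-\theta\big)^2 .$$

The estimator may be biased, and it may depend on $\delta$ and $\Lambda$.

**Theorem 3.2 (Minimax Rates, Appendix D).** *For all $M\ge4$, $N_X,N_Y\ge2$ and $0<\delta\le\Lambda\le1$,*

$$R(\mathcal C_{\rm bd})\asymp\min\Big\{\delta^2,\ \frac{\Lambda\delta}M+\frac{\Lambda\delta}N+\frac\delta{M^2}+\frac\Lambda{N^2}\Big\},\tag{4}$$

$$R(\mathcal C_{\rm G})\asymp\min\Big\{\delta^2,\ \frac{\Lambda\delta}M+\frac{\Lambda^2\delta}N+\frac\delta{M^2}+\frac{\Lambda^2}{N^2}+\frac1{M^2N^2}\Big\}.\tag{5}$$

*Both rates are attained by clipping $T$ to $[0,\delta]$.*

The value $\delta^2$ bounds the risk of always reporting zero. Whenever the second entry of the minimum is the smaller one, $T$ attains the rate without clipping, and hence without knowing $\delta$ or $\Lambda$.

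**The gain has to come from the spectrum.** At $\Lambda=1$, the rate (4) is $\min\{\delta^2,\delta\epsilon\}$. The order of the leading term in (1) therefore cannot be improved using $q$ and $\theta$ alone.

### 3.3 The bounds persist under independent noise

Now add noise to each entry of $X$ and $Y$. Given the curves and inputs, assume the noise variables are independent, with mean zero and variance at most $\sigma^2$. Within each system, assume the law of a noise variable depends only on its own curve and input.

**Proposition 3.3 (Noisy Responses, Appendix C.4).** *The estimator $T$ remains unbiased. Theorem 3.1 holds with $q$, $B^2$ and $\kappa$ replaced by $(\sqrt q+\sigma^2)^2$, $B^2+\sigma^2$ and $\kappa+\sigma^2$. The quantities $\theta$, $\lambda$ and $s$ keep their noiseless values.*

Xiong et al. proved unbiasedness in this model, and a version of (1) for noise with bounded fourth moments. Here second moments suffice.

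## 4 Applications

### 4.1 Estimating CKA

Suppose $|f|\le B_X$, $|g|\le B_Y$ and $k,h\ne0$. Define

$$d_{\rm eff}=\max\Big\{\frac{B_X^4}{\|k\|^2},\frac{B_Y^4}{\|h\|^2}\Big\},\qquad \rho=\max\Big\{\frac{\|k\|_{\rm op}}{\|k\|},\frac{\|h\|_{\rm op}}{\|h\|}\Big\}\le1 .$$

For $\pm1$ responses, $d_{\rm eff}$ is the larger of the two participation ratios. Let $\widehat{\rm CKA}$ be the estimator $\widehat S_{XY}/(\widehat S_{XX}\widehat S_{YY})^{1/2}$ of Chun et al. (2025a), clipped to $[0,1]$. Set it to zero if either self term is nonpositive.

**Theorem 4.1 (Minimax Rate for CKA, Appendix E).** *With $n=\min(M,N)$,*

$$\mathbb E\big(\widehat{\rm CKA}-{\rm CKA}\big)^2\lesssim\min\Big\{1,\ \frac{\rho\sqrt{d_{\rm eff}}}n+\frac{d_{\rm eff}}{n^2}\Big\}.$$

*For every $d\ge2$, the minimax squared error over instances with $d_{\rm eff}\le d$ is of order $\min\{1,\sqrt d/n\}$, and $\widehat{\rm CKA}$ attains it.*

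### 4.2 Dividing a recording budget

Xiong et al. recommend taking $M\approx N$. Theorem 3.2 lets us check this against all estimators. At $\delta=\Lambda=1/d$, the relative risks $R/\delta^2$ are of order

$$\min\Big\{1,\frac1n+\frac d{n^2}\Big\}\quad\text{(bounded)},$$

$$\min\Big\{1,\frac1M+\frac1{dN}+\frac d{M^2}+\frac1{N^2}+\frac{d^2}{M^2N^2}\Big\}\quad\text{(Gaussian)}.$$

Fix the number of entries $MN$. For bounded curves, a balanced design is rate-optimal. For Gaussian curves and a sufficiently large budget, the best choice is $M\asymp dN$. It lowers the risk by a factor of order $\sqrt d$ relative to the balanced design.

## 5 Discussion

The unbiased CKD estimator is rate-optimal across signal levels and top eigenvalues, and it needs no tuning except where zero is already a rate-optimal answer. Spreading activity over more directions reduces its worst-case absolute error. Relative accuracy still becomes harder to reach, but the cost per axis grows only as the square root of the dimension.

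**Limitations.** The gain in Theorem 3.1(b) is governed by $\lambda/B^2$, so it is modest when this ratio is near one. The lower bounds concern estimators that see only the response matrices. Stimulus features combined with a smoothness model could provide more information. We do not treat noise that is correlated across neurons, and we have not optimized the numerical constants.

## References

- Brennan, Bresler and Huang (2021). De Finetti-style results for Wishart matrices: combinatorial structure and phase transitions. arXiv:2103.14011.
- Cai and Ma (2013). Optimal hypothesis testing for high dimensional covariance matrices. *Bernoulli*.
- Chan, Diakonikolas, Valiant and Valiant (2014). Optimal algorithms for testing closeness of discrete distributions. *SODA*.
- Chun, Canatar, Chung and Lee (2025a). Estimating neural representation alignment from sparsely sampled inputs and features. arXiv:2502.15104.
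- Chun, Chung and Lee (2025b). Estimating the spectral moments of the kernel integral operator from finite sample matrices. *AISTATS*. arXiv:2410.17998.
- Cribeiro-Ramallo, Kalinke and Szabó (2026). Minimax lower bounds of kernel discrepancy estimation: MMD, HSIC, KSD. arXiv:2607.24235.
- Hoeffding (1948). A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*.
- Kalinke and Szabó (2024). The minimax rate of HSIC estimation for translation-invariant kernels. arXiv:2403.07735.
- Kong and Valiant (2017). Spectrum estimation from samples. *Annals of Statistics*.
- Kornblith, Norouzi, Lee and Hinton (2019). Similarity of neural network representations revisited. *ICML*.
- Le Minh (2024). Characterization of the asymptotic behavior of U-statistics on row-column exchangeable matrices. arXiv:2401.07876.
- Li and Chen (2012). Two sample tests for high-dimensional covariance matrices. *Annals of Statistics*.
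- Li and Woodruff (2021). The product of Gaussian matrices is close to Gaussian. arXiv:2108.09887.
- Paninski (2008). A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Transactions on Information Theory*.
- Song, Smola, Gretton, Bedo and Borgwardt (2012). Feature selection via dependence maximization. *JMLR*.
- Tsybakov (2009). *Introduction to Nonparametric Estimation*. Springer.
- Wei, Jalali and Sutherland (2026). Maximum mean discrepancy with unequal sample sizes via generalized U-statistics. *TMLR*. arXiv:2512.13997.
- Xiong, Harvey, Zavatone-Veth and Williams (2026). Centered Kernel Distance: dimension-free error bounds for comparing neural representations. arXiv:2611.33447.

## A Guide to the appendices

Appendix B bounds the stimulus-sampling error of HSIC. Appendix C uses this bound to prove Theorem 3.1 and Proposition 3.3. Appendix D proves Theorem 3.2, with a construction for each term. Appendix E treats CKA.

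## B Stimulus-sampling error of HSIC

Call a symmetric kernel $A$ *centered* if $\mathbb E_vA(u,v)=0$ for almost every $u$.

**Lemma B.1.** *Let $(A,A')$ be a possibly random pair of centered, square-integrable kernels, independent of the inputs. Put $p(u)=\mathbb E_v[A(u,v)A'(u,v)]$. Suppose that $A_{12}A'_{12}$, $A_{12}A'_{13}$ and $A_{12}A'_{34}$ each have second moment at most $W$. Then $\mathbb E[S(A,A')\mid A,A']=\langle A,A'\rangle$, and*

$$\mathbb E\big(S(A,A')-\langle A,A'\rangle\big)^2\le\frac{4\,\mathbb Ep(u)^2}M+\frac{106\,W}{M^2}.$$

*Proof.* Write $S=U_2-2U_3+U_4$ for the three averages in (3). The Hoeffding decomposition of the first is

$$U_2=\langle A,A'\rangle+L+R_2,\qquad L=\frac2M\sum_i\big(p(u_i)-\langle A,A'\rangle\big).$$

Here $R_2$ is a degenerate U-statistic of order two, with $\mathbb ER_2^2\le2W/(M)_2$. Also $\mathbb EL^2\le4\mathbb Ep(u)^2/M$.

Given the kernels and any one input, $R_2$, $U_3$ and $U_4$ have mean zero. For $U_3$ and $U_4$ this follows from centering. This proves the claim about the mean, and shows that all three are orthogonal to $L$.

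A product of kernel entries has mean zero whenever some index occurs in exactly one factor. In $\mathbb EU_3^2$, the term $A_{ij}A'_{il}A_{i'j'}A'_{i'l'}$ can therefore contribute only if $j,l\in\{i',j',l'\}$ and $j',l'\in\{i,j,l\}$. For fixed $(i,j,l)$, there are $2(M-2)$ such triples with $\{j',l'\}=\{j,l\}$, and four others. In $\mathbb EU_4^2$, the two index sets must coincide. Each surviving term is at most $W$ by Cauchy–Schwarz, so

$$\mathbb EU_3^2\le\frac{2MW}{(M)_3},\qquad \mathbb EU_4^2\le\frac{24W}{(M)_4}.$$

By the triangle inequality, $M\|R_2-2U_3+U_4\|_{L^2}$ is at most

$$\sqrt W\left(\sqrt{\frac{2M}{M-1}}+2\sqrt{\frac{2M^2}{(M-1)(M-2)}}+\sqrt{\frac{24M}{(M-1)(M-2)(M-3)}}\right).$$

Each summand decreases in $M$. At $M=4$ their sum is less than $10.26<\sqrt{106}$. ∎

## C Variance of the CKD estimator

### C.1 Separating the neuron fluctuations

Put $a_n=f_n\otimes f_n-k$ and $b_n=g_n\otimes g_n-h$. Bilinearity gives

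$$\begin{aligned}T={}&S(\Delta,\Delta)+\frac2{N_X}\sum_nS(\Delta,a_n)-\frac2{N_Y}\sum_nS(\Delta,b_n)\\&+\frac2{(N_X)_2}\sum_{n<n'}S(a_n,a_{n'})+\frac2{(N_Y)_2}\sum_{n<n'}S(b_n,b_{n'})-\frac2{N_XN_Y}\sum_{n,n'}S(a_n,b_{n'}).\end{aligned}$$

Given the inputs, the arrays $a_n,b_n$ are independent with mean zero. Each summand is linear in every such array it contains, and different summands contain different sets of arrays. The summands are therefore uncorrelated, and

$$\begin{aligned}\operatorname{Var}T={}&\operatorname{Var}S(\Delta,\Delta)+\frac{4\,\mathbb ES(\Delta,a_1)^2}{N_X}+\frac{4\,\mathbb ES(\Delta,b_1)^2}{N_Y}\\&+\frac{2\,\mathbb ES(a_1,a_2)^2}{(N_X)_2}+\frac{2\,\mathbb ES(b_1,b_2)^2}{(N_Y)_2}+\frac{4\,\mathbb ES(a_1,b_1)^2}{N_XN_Y}.\end{aligned}\tag{6}$$

The three coefficients on the second line sum to at most $4\nu^2$.

### C.2 A general variance inequality

In the rest of this appendix, $f$ and $f'$ are independent neurons, each drawn from either system. Their population kernels are $K,K'\in\{k,h\}$. Taking maxima over the choices of systems, define

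$$\alpha=\max\operatorname{Var}\langle f,\Delta f\rangle,\qquad \beta=\max\mathbb E\big[f(u)^2(\Delta f)(u)^2\big],$$

$$\omega=\max\mathbb E\langle f,f'\rangle^4,\qquad \eta=\max\mathbb E\big[f(u)^2f'(u)^2\langle f,f'\rangle^2\big].$$

**Proposition C.1.** *If $q<\infty$, then*

$$\operatorname{Var}T\le\frac{16\kappa\lambda\theta}M+\frac{848q\theta}{M^2}+4\nu\Big(\alpha+\frac{4\beta}M\Big)+4\nu^2\Big(\omega+\frac{4\eta}M+\frac{106q^2}{M^2}\Big).\tag{7}$$

*Proof.* We bound the terms of (6) according to the number of neurons they involve.

*No neuron.* For a unit vector $\varphi\in L^2(P)$,

$$\langle K(u,\cdot),\varphi\rangle^2=\big(\mathbb E[f(u)\langle f,\varphi\rangle]\big)^2\le K(u,u)\langle\varphi,K\varphi\rangle\le\kappa\lambda .$$

Apply Lemma B.1 with $A=A'=\Delta$. The last display gives $p(u)=\|\Delta(u,\cdot)\|^2\le4\kappa\lambda$. As $\mathbb Ep(u)=\theta$, we get $\mathbb Ep(u)^2\le4\kappa\lambda\theta$. Since $|\Delta|\le2\sqrt q$, we may take $W=4q\theta$. Thus

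$$\operatorname{Var}S(\Delta,\Delta)\le\frac{16\kappa\lambda\theta}M+\frac{424q\theta}{M^2}.$$

*One neuron.* Write $S(\Delta,f\otimes f)=Z+R$, with $Z=\langle f,\Delta f\rangle$. Let $\Pi$ subtract the expectation over the neuron, holding everything else fixed. This is an orthogonal projection in $L^2$, and

$$S(\Delta,f\otimes f-K)=\Pi Z+\Pi R .$$

The variable $\Pi Z$ depends only on $f$, and $\mathbb E[R\mid f]=0$. Hence $\mathbb E[\Pi Z\cdot\Pi R]=\mathbb E[\Pi Z\cdot R]=0$, and the second moment of the sum is at most $\operatorname{Var}Z+\mathbb ER^2$.

In Lemma B.1 we now have $p(u)=f(u)(\Delta f)(u)$. We may take $W=q\theta$, because $\mathbb E_f[f(u)^2f(v)^2]\le q$ for all $u,v$. Therefore

$$\mathbb ES(\Delta,f\otimes f-K)^2\le\alpha+\frac{4\beta}M+\frac{106q\theta}{M^2}.$$

*Two neurons.* Repeat this argument for $S(f\otimes f,f'\otimes f')$, with $Z=\langle f,f'\rangle^2$ and the product of the two commuting centering projections. Here $p(u)=f(u)f'(u)\langle f,f'\rangle$, and independence allows $W=q^2$. Thus

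$$\mathbb ES(f\otimes f-K,\ f'\otimes f'-K')^2\le\omega+\frac{4\eta}M+\frac{106q^2}{M^2}.$$

Substitute the three bounds into (6) and use $\nu\le1$. ∎

### C.3 Proof of Theorem 3.1

*(a)* We have $\mathbb E\|f\|^4\le q$ and, for each $u$, $\mathbb E_f[f(u)^2\|f\|^2]\le q$. Cauchy–Schwarz gives

$$|\langle f,\Delta f\rangle|\le\|\Delta\|\,\|f\|^2,\qquad |(\Delta f)(u)|\le\|\Delta(u,\cdot)\|\,\|f\|,\qquad|\langle f,f'\rangle|\le\|f\|\,\|f'\|.$$

It follows that $\alpha,\beta\le q\theta$ and $\omega,\eta\le q^2$. Insert these in (7), and use $\kappa\lambda\le q$, $M\ge4$ and $4(2+106/16)<35$.

The other two parts rest on

$$\mathbb E\|\Delta f\|^2=\operatorname{Tr}(\Delta K\Delta)\le\lambda\theta,\qquad \mathbb E\langle f,f'\rangle^2=\langle K,K'\rangle\le s.\tag{8}$$

*(b)* Both $\alpha$ and $\beta$ are at most $B^2\max\mathbb E\|\Delta f\|^2\le B^2\lambda\theta$. Both $\omega$ and $\eta$ are at most $B^4\max\mathbb E\langle f,f'\rangle^2\le B^4s$. Insert these in (7), with $\kappa\le B^2$, $q\le B^4$ and $M\ge4$.

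*(c)* Jointly Gaussian mean-zero variables satisfy $\mathbb E[Z_1^2Z_2^2]\le3\,\mathbb EZ_1^2\,\mathbb EZ_2^2$. By summation, the same holds when either square is replaced by a sum of squares, such as $\langle f,K'f\rangle$. Together with (8), this gives $q\le3\kappa^2$ and $\beta\le3\kappa\lambda\theta$. Averaging first over $f'$ also gives

$$\omega=3\max\mathbb E\langle f,K'f\rangle^2\le9s^2,\qquad \eta\le3\kappa\max\mathbb E\big[f(u)^2\langle f,K'f\rangle\big]\le9\kappa^2s .$$

Finally, the Gaussian quadratic form $\langle f,\Delta f\rangle$ has variance $2\|K^{1/2}\Delta K^{1/2}\|^2$, so $\alpha\le2\lambda^2\theta$. Substitution in (7) completes the proof. ∎

### C.4 Proof of Proposition 3.3

Write each noisy response as $x_n(u_i,e_{in})$. Here the seeds $e_{in}$ are independent and uniform, and $\mathbb E_e\,x_n(u,e)$ is the tuning curve. Regard a neuron as its curve together with its seeds.

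Given the inputs, the neurons are independent, and the off-diagonal entries of $x_n\otimes x_n$ have means $K(u_i,u_j)$. The form $S$ uses no diagonal entries. Hence $\mathbb ET=\mathbb ES(\Delta,\Delta)=\theta$, and (6) still holds.

In the proof of Proposition C.1, apply Lemma B.1 to inputs augmented by the seeds of the one or two neurons involved. The kernels remain centered. Their population inner products are still $\langle f,\Delta f\rangle$ and $\langle f,f'\rangle^2$. These depend only on the curves, so the orthogonality argument is unchanged.

The functions $p$ become $x(u,e)(\Delta f)(u)$ and $x(u,e)x'(u,e')\langle f,f'\rangle$. After averaging over the seeds, each explicit squared response $f(u)^2$ in $\beta$, $\eta$ and $W$ is replaced by at most $f(u)^2+\sigma^2$. Since $\mathbb E(f(u)^2+\sigma^2)^2\le(\sqrt q+\sigma^2)^2$, the estimates of Appendix C.3 hold with the stated substitutions. ∎

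## D Proof of Theorem 3.2

### D.1 Upper bounds and reduction to testing

Clipping $T$ to $[0,\delta]$ gives risk at most $\min\{\delta^2,\operatorname{Var}T\}$. In both classes $s\le\Lambda$, by (2). Theorem 3.1(c) now gives the upper bound in (5).

Theorem 3.1(b) gives (4) with an extra term $1/(MN)^2$. If $\Lambda\ge M^{-2}$, this term is at most $\Lambda/N^2$. Otherwise $\delta/M^2\ge\delta^2$, and the minimum in (4) is already $\delta^2$.

For the lower bounds we use Le Cam's method (Tsybakov, 2009, Chapter 2). Take two instances, or two finite mixtures of instances, on which the target equals $\theta_0$ and $\theta_1$ respectively. We call $|\theta_1-\theta_0|$ the *gap*. If the two data laws have total variation distance at most $1/2$, then every estimator has worst-case risk at least

$$(\theta_1-\theta_0)^2/8.\tag{9}$$

To see this, integrate $(t-\theta_0)^2+(t-\theta_1)^2\ge(\theta_1-\theta_0)^2/2$ against the minimum of the two densities, with $t$ the estimate.

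Either $\mathrm{KL}\le1/2$ or $\chi^2\le1$ implies the total variation condition. It is enough to check it for latent variables from which the data are generated by a common mechanism. We will use

$$\mathrm{KL}\big(\mathrm{Ber}(a)\,\|\,\mathrm{Ber}(b)\big)\le\frac{(a-b)^2}{b(1-b)}.\tag{10}$$

Since $\min\{\delta^2,\sum_ir_i\}\le\sum_i\min\{\delta^2,r_i\}$, we may treat the terms of (4) and (5) one at a time. By symmetry, assume $N=N_X$. Put $d=\lceil1/\Lambda\rceil$, so that $\Lambda/2\le1/d\le\Lambda$ and $\delta d\le2$.

Most constructions use *$m$-cluster neurons*. The input is $u=(j,\tau)$, uniform on $\{1,\dots,m\}\times\{\pm1\}$, and the curve is $f(j,\tau)=\tau z_j$. The $z_j$ are independent fair signs for $\mathcal C_{\rm bd}$, and independent standard Gaussians for $\mathcal C_{\rm G}$. These curves are centered. Their kernel $\tau\tau'\mathbf 1\{j=j'\}$ has $m$ nonzero eigenvalues, all equal to $1/m$, and squared norm $1/m$.

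### D.2 The stimulus terms

**The term $\Lambda\delta/M$, in both classes.** Use $d$ clusters. Append to the input an independent sign $y$ with $\Pr(y=-1)=p$. Let $f=\tau z_j$ and $g=y\tau z'_j$. Both kernels have operator norm $1/d$, and

$$\theta=\frac{\mathbb E(1-yy')^2}d=\frac{8p(1-p)}d .$$

Compare $p_1=\delta d/16\le1/8$ with $p_0=p_1-\gamma$, where $\gamma=\frac12\min\{p_1,\sqrt{p_1/M}\}$. Both instances have $\theta\le\delta$. Only the law of the $M$ signs $y$ changes, and (10) gives $\mathrm{KL}\le1/2$. The gap is at least $6\gamma/d$. Hence $R\gtrsim\min\{\delta^2,\Lambda\delta/M\}$.

**The term $\delta/M^2$, in both classes.** If $\delta\ge1/M$, then $\delta/M^2\le\Lambda\delta/M$, and the previous bound suffices. Otherwise put $m_0=\lceil2/\delta\rceil\ge2M$ and

$$m_1=m_0+\Big\lfloor\min\Big\{m_0,\frac{m_0^{3/2}}{2M}\Big\}\Big\rfloor .$$

Let $g=0$, and let $f$ be an $m$-cluster neuron with $m\in\{m_0,m_1\}$. Then $\theta=\lambda=1/m\le\delta$. The quantity inside the floor is at least one, so the gap $\gamma=1/m_0-1/m_1$ satisfies

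$$\frac14\min\Big\{\frac1{m_0},\frac1{2M\sqrt{m_0}}\Big\}\le\gamma\le\frac1{2M\sqrt{m_0}} .$$

The data law depends on $m$ only through the partition of the inputs by equality of their labels $j$. Reveal this partition one input at a time. When $b<M$ blocks are present, the next input joins an existing block with probability $b/m$. Given that it does, the choice of block is uniform for either $m$. The chain rule and (10) give $\mathrm{KL}\le M\cdot2Mm_0\gamma^2\le1/2$. Hence $R\gtrsim\min\{\delta^2,\delta/M^2\}$.

### D.3 The first-order neuron terms

Let $k_d$ be the $d$-cluster kernel. We use instances with $k=(\frac12+t)k_d$ and $h=\frac12k_d$, so that $\theta=t^2/d$. Compare $t_1=\sqrt{\delta d}/8<1/4$ with $t_0=t_1-\gamma$, where $0<\gamma\le t_1$. The gap is at least $t_1\gamma/d$.

**The term $\Lambda\delta/N$, in $\mathcal C_{\rm bd}$.** Realize $ck_d$ by drawing a cluster neuron with probability $c$ and the zero curve otherwise. Only the law of $N$ Bernoulli variables depends on $t$. For $\gamma=\min\{t_1,1/(4\sqrt N)\}$, inequality (10) gives $\mathrm{KL}\le1/3$. Hence $R\gtrsim\min\{\delta^2,\Lambda\delta/N\}$.

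**The term $\Lambda^2\delta/N$, in $\mathcal C_{\rm G}$.** Realize $ck_d$ by taking $z_j\sim\mathcal N(0,c)$. Only the law of $dN$ independent Gaussians depends on $t$. With $x=(\frac12+t_0)/(\frac12+t_1)\in[\frac12,1]$, each contributes

$$\tfrac12(x-1-\log x)\le\tfrac12(1-x)^2\le2\gamma^2$$

to the divergence. For $\gamma=\min\{t_1,1/(4\sqrt{dN})\}$ we get $\mathrm{KL}\le1/8$. Hence $R\gtrsim\min\{\delta^2,\Lambda^2\delta/N\}$.

### D.4 The second-order neuron terms

In both constructions $\mathcal G$ is fixed. We compare the instance $\mathcal F=\mathcal G$ with a mixture of alternatives.

**The term $\Lambda/N^2$, in $\mathcal C_{\rm bd}$.** We embed the construction of Paninski (2008). Let inputs be uniform on $\{\pm1\}^{2d}$, and let $\varphi_1,\dots,\varphi_{2d}$ be the coordinate functions. These are centered and orthonormal. Let $\mathcal G$ be uniform on them.

Put $t^2=\min\{\delta d/2,\sqrt d/N\}\le1$. For $b\in\{\pm1\}^d$, let $\mathcal F_b$ give mass $(1+tb_i)/(2d)$ to $\varphi_{2i-1}$ and $(1-tb_i)/(2d)$ to $\varphi_{2i}$. Then $\lambda\le1/d$ and $\theta=t^2/(2d)\le\delta$.

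For the uniform mixture over $b$, the law of the $N$ sampled curves satisfies

$$1+\chi^2=\mathbb E_{b,b'}\Big(1+\frac{t^2\langle b,b'\rangle}d\Big)^N\le\cosh^d\Big(\frac{Nt^2}d\Big)\le\exp\Big(\frac{N^2t^4}{2d}\Big)\le e^{1/2}.$$

Hence $R\gtrsim t^4/d^2\gtrsim\min\{\delta^2,\Lambda/N^2\}$.

**The term $\Lambda^2/N^2$, in $\mathcal C_{\rm G}$.** This term corresponds to the covariance testing threshold of Cai and Ma (2013). We use a hidden matching, which respects the eigenvalue constraint for all $d$ and $N$.

Let $\mathcal G$ be the law of a $2d$-cluster neuron. Put $t=\min\{\delta d,1/(4N)\}$. For a $d\times d$ permutation matrix $Q$, define $\mathcal F_Q$ by taking $z\sim\mathcal N(0,I+E_Q)$, where

$$E_Q=\sqrt t\begin{pmatrix}0&Q\\Q^\top&0\end{pmatrix}.$$

Then $\kappa=1$, $\lambda\le1/d$ and $\theta=t/(2d)\le\delta$.

Under $\mathcal N(0,I)$, the product of the likelihood ratios for $Q$ and $Q'$ has expectation $\det(I-E_QE_{Q'})^{-1/2}$, by Gaussian integration. This equals $\det(I-tQQ'^\top)^{-1}$. For the uniform mixture over $Q$, the $N$ vectors $z$ therefore satisfy

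$$1+\chi^2=\mathbb E\prod_{c}w_{|c|},\qquad w_\ell=(1-t^\ell)^{-N}\ge1 ,$$

where $c$ ranges over the cycles of a uniform permutation of $d$ points. By the cycle index formula, this expectation is the coefficient of $x^d$ in

$$\exp\Big(\sum_{\ell\ge1}\frac{w_\ell x^\ell}\ell\Big)=\frac1{1-x}\exp\Big(\sum_{\ell\ge1}\frac{(w_\ell-1)x^\ell}\ell\Big).$$

The last exponential has nonnegative coefficients, so $1+\chi^2$ is at most its value at $x=1$. Bernoulli's inequality gives $w_\ell-1\le\frac43Nt^\ell$, and these bounds sum to less than $1/2$. Thus $1+\chi^2\le e^{1/2}$, and $R\gtrsim\min\{\delta^2,\Lambda^2/N^2\}$.

### D.5 The joint term for Gaussian curves

It remains to obtain $1/(MN)^2$ in (5). A product of Gaussian matrices with inner dimension $r\gg MN$ is close in law to a matrix of independent entries (Brennan et al., 2021; Li and Woodruff, 2021). We need a variant with one bounded factor, which we prove by Lindeberg replacement.

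**Lemma D.1.** *Let $Z$ be an $M\times N$ standard Gaussian matrix. Let $v_l$ be uniform on $\{\pm1\}^M$ and $w_l\sim\mathcal N(0,I_N)$, all independently. For $r\ge4MN$,*

$$\mathrm{TV}\Big(Z+\frac1{\sqrt r}\sum_{l=1}^rv_lw_l^\top,\ \sqrt2\,Z\Big)\lesssim\frac{MN}r .$$

*Proof.* Put $V_0=v_1w_1^\top/\sqrt r$ and $V_1=G/\sqrt r$, with $G$ an independent standard Gaussian matrix. Replace the $r$ summands by independent copies of $V_1$, one at a time. Adding an independent variable cannot increase total variation, so the distance is at most $r\,\mathrm{TV}(Z+V_0,Z+V_1)$.

The density of $Z+V_a$ relative to $Z$ is $L_a(x)=\mathbb E\exp(\langle x,V_a\rangle-\|V_a\|_F^2/2)$. With primes denoting independent copies,

$$\mathbb E[L_a(Z)L_b(Z)]=\mathbb E\,e^{\langle V_a,V_b'\rangle}.$$

Both $V_0$ and $V_1$ have symmetric laws and covariance $I/r$. Therefore

$$\mathbb EL_0L_1=\mathbb E\cosh\langle V_0,V_1'\rangle\ge1+\frac{MN}{2r^2}.$$

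Gaussian integration gives

$$\mathbb EL_0^2=\mathbb E\big(1-\langle v_1,v_1'\rangle^2/r^2\big)^{-N/2},\qquad \mathbb EL_1^2=(1-r^{-2})^{-MN/2}.$$

For $a\ge1$ and $0\le ax\le1/2$, Taylor's theorem gives $(1-x)^{-a/2}\le1+ax/2+Ca^2x^2$ with $C$ absolute. This applies to both expressions, since $NM^2/r^2\le1/16$. Also $\mathbb E\langle v_1,v_1'\rangle^2=M$ and $\mathbb E\langle v_1,v_1'\rangle^4\le3M^2$. So both expressions are at most

$$1+\frac{MN}{2r^2}+\frac{3CM^2N^2}{r^4}.$$

It follows that $\mathbb E(L_0-L_1)^2\lesssim M^2N^2/r^4$. Each replacement thus costs $O(MN/r^2)$ in total variation. ∎

Use $m=\max\{d,4M^2\}$ clusters, and append to the input an independent uniform vector $y\in\{\pm1\}^r$. With $w\sim\mathcal N(0,I_r)$ independent of $z$, set

$$f=\frac1{\sqrt2}\Big(\tau z_j+\frac{\langle w,y\rangle}{\sqrt r}\Big),\qquad g=\frac{\tau z'_j}{\sqrt2}.$$

The two parts of $f$ lie in orthogonal subspaces of $L^2(P)$. Hence $\kappa=1$, $\lambda=\max\{1/(2m),1/(2r)\}$ and $\theta=1/(4r)$. The instance belongs to $\mathcal C_{\rm G}$ whenever $r\ge1/\delta$.

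Compare $r=\lceil\max\{1/\delta,C'MN\}\rceil$ with $2r$, where $C'$ is a large absolute constant. The labels $j$, the signs $\tau$ and the matrix $Y$ have the same joint law in both instances. With probability at least $7/8$, all labels are distinct. Conditional on any such outcome, $\sqrt2X$ has the first law in Lemma D.1, with $r$ or $2r$ summands.

The total variation distance is thus at most $1/8+O(1/C')\le1/2$. The gap is $1/(8r)$, so $R\gtrsim\min\{\delta^2,1/(MN)^2\}$. This completes the proof of Theorem 3.2. ∎

## E Proof of Theorem 4.1

**Upper bound.** CKA and its estimator are unchanged when either system is rescaled. We may therefore assume $\|k\|=\|h\|=1$. Then $\lambda=\rho$, $s=1$, $\theta\le2$, and both systems are bounded by $B=d_{\rm eff}^{1/4}$. If $n^2<d_{\rm eff}$, the claim holds because the error is at most one. Assume $n^2\ge d_{\rm eff}$.

Apply Theorem 3.1(b) to the pair of systems, and then to each system paired with the zero system. This shows that $T$, $\widehat S_{XX}$ and $\widehat S_{YY}$ each have variance

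$$\lesssim V:=\frac{\rho\sqrt{d_{\rm eff}}}n+\frac{d_{\rm eff}}{n^2}.$$

The same follows for $\widehat S_{XY}=(\widehat S_{XX}+\widehat S_{YY}-T)/2$.

Let $E$ be the largest absolute error among the three unbiased estimators $\widehat S_{XX},\widehat S_{YY},\widehat S_{XY}$. Then $\mathbb EE^2\lesssim V$. If $E\le1/2$, the CKA error is $O(E)$, because $(a,b,c)\mapsto c/\sqrt{ab}$ is Lipschitz on $[\frac12,\frac32]^2\times[-\frac12,\frac32]$ and clipping cannot increase the error. If $E>1/2$, the error is at most $1\le2E$. This proves the first claim. Since $\rho\le1$, the bound is $O(\min\{1,\sqrt d/n\})$ whenever $d_{\rm eff}\le d$.

**Lower bound.** Put $p=\sqrt{2/d}$. For $\pi\in[5/8,3/4]$, let $y$ take the values $1,-1,0$ with probabilities $p\pi$, $p(1-\pi)$, $1-p$. All curves below are bounded by one.

If $n=M$, let the input be $(\tau,y)$, with $\tau$ an independent fair sign. Take the deterministic curves $f=\tau|y|$ and $g=\tau y$. Then $\|k\|=\|h\|=p$, so $d_{\rm eff}\le d$, and $\mathrm{CKA}=(2\pi-1)^2$.

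Otherwise we may assume $n=N_X$. We add silent neurons to the two-curve family that Xiong et al. used to rule out unbiased estimation of CKA. Let $\varphi_1,\varphi_2$ be the coordinates of a uniform input in $\{\pm1\}^2$. Take $g=\varphi_1$. For each neuron $f$, draw an independent $y$, and set $f=\varphi_1,\varphi_2,0$ according as $y=1,-1,0$. Then $\|k\|^2\ge p^2/2=1/d$ and $\|h\|=1$, so $d_{\rm eff}\le d$, and

$$\mathrm{CKA}=\frac\pi{\sqrt{\pi^2+(1-\pi)^2}} .$$

In both cases, the derivative of CKA in $\pi$ is at least $1/4$, and the data depend on $\pi$ only through $n$ independent copies of $y$. Compare $\pi=3/4$ with $\pi=3/4-\gamma$, where $\gamma=\frac18\min\{1,(np)^{-1/2}\}$. By (10), $\mathrm{KL}\le\frac{16}3np\gamma^2\le\frac1{12}$. Inequality (9) gives worst-case risk $\gtrsim\gamma^2\asymp\min\{1,\sqrt d/n\}$. ∎
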